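\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib,setspace}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{Assumption}{Assumption}

\newcommand{\one}{\mathtt{I}}
\newcommand{\two}{\mathtt{II}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\area}{area}

\begin{document}

\title{Sharp Identification of Context-Dependent Preferences:\\
A Comment on Cattaneo, Ma, and Masatlioglu (2023)}
\author{Claude}
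\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\citet{CMM} identify a distribution of risk preferences from bundle choices when some decision makers switch utility functions across contexts. They treat two binary contexts and product consideration sets, and recover a type share only up to an unknown factor. We remove the restriction on consideration sets and show that four additional price pairs identify the share itself. For quasilinear utility, we then derive the sharp identified set for preferences and consideration with any number of contexts.
\end{abstract}

\onehalfspacing

\section{Introduction}

\citet{CMM}, henceforth CMM, study a mixture model of insurance choice in which a decision maker may evaluate risk differently in different contexts. They build on \citet{BM}, henceforth BM, who allow for several preference types and for limited consideration of bundles, but keep each person's preferences fixed across contexts. (For other approaches to latent choice sets, see \citealp{AA}, \citealp{BCMT}, and \citealp{BMT}. For bundle choice from observed menus, see \citealp{DHK}.)

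The idea of CMM, adapted from BM, is that context-independent decision makers produce a kink in the demand for the cheapest bundle, while context-dependent ones do not. Their main result (Theorem 2) uses the kink to recover the distribution $F$ of the risk coefficient of one type. It also recovers the product of that type's share $\alpha$ and the probability of full consideration.

This leaves three gaps. First, $\alpha$ is not identified, so the theorem does not tell us how common context dependence is. Second, consideration sets must be Cartesian products, and $F$ is recovered only if some decision makers consider everything. CMM remark that other sets could be accommodated once a choice rule is specified for the context-dependent type, but give no formal result. Third, there are only two contexts, with two alternatives in each.

This comment addresses all three. Theorem \ref{thm:two} obtains the conclusion of CMM, from the same price variation, for arbitrary consideration sets and any undominated choice rule. It also identifies $\alpha$ from four more price pairs, and an example shows that the price variation in CMM is not enough for this. Theorem \ref{thm:sharp} treats quasilinear utility in any number of contexts, with no restriction on how preferences are related across them. It shows that the data reveal exactly two things: the projections of the preference distribution on the subspaces spanned by the consideration sets, and the probability that the consideration set lies in any given half-space. As a consequence, the share of context-independent decision makers is identified as soon as three bundles are considered together with positive probability, however many contexts there are. Two bundles are in general not enough. Theorem \ref{thm:menu} identifies $F$ and $\alpha$ for the larger menus of BM, where all premiums in a context move together.

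The starting point is to look at a different choice probability. With general consideration sets, the demand for the cheapest bundle depends on how people trade off one context against the other. The probability of choosing the \emph{same} option in both contexts does not. Its cross-price difference counts the decision makers whose reservation prices lie in a given rectangle, each weighted by the number of bundles she considers in excess of two.

Our results complement those of \citet{Allen} and \citet{BhM}. These authors show that limited consideration can be indistinguishable from extreme tastes, and that unbounded price variation identifies the probability that a given alternative is considered. We separate preferences from consideration with bounded price variation, by requiring that it cover the range of reservation prices.

Section \ref{sec:two} treats the setting of CMM, Section \ref{sec:many} many contexts, and Section \ref{sec:menu} larger menus. Section \ref{sec:end} closes with the remaining limitations. Each result is stated after the argument that proves it.

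\section{Identification with Unrestricted Consideration Sets}\label{sec:two}

We keep the notation of CMM where possible. A parameter is \emph{identified} if it takes the same value in all specifications that satisfy the maintained assumptions and generate the observed distribution of choices and prices.

\subsection{Model and Key Identity}

There are two contexts, $\one$ and $\two$, with prices $\mathsf{x}=(\mathsf{x}^\one,\mathsf{x}^\two)$, and four bundles $\cI_{\ell,q}$, $\ell,q\in\{1,2\}$. A decision maker has a type $T$, a nonempty consideration set $K$ of bundles, and reservation prices $R=(R^\one,R^\two)\in[-\infty,\infty]^2$. In context $j$ she strictly prefers option 1 if $\mathsf{x}^j>R^j$ and option 2 if $\mathsf{x}^j<R^j$. One bundle \emph{dominates} another if it is strictly preferred in every context in which the two differ.

\begin{Assumption}\label{as:two}
(a) $(T,R,K)$ is independent of $\mathsf{x}$, and $R^\one$ and $R^\two$ have no atoms in $\R$. The chosen bundle belongs to $K$ and is not dominated by another bundle in $K$.

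(b) A share $\alpha$ of decision makers are of type $\nu$. They have $R=r(\nu)$ with $\nu\sim F$, where $r:[0,\bar\nu]\to\R^2$ is known, continuous, and strictly increasing in both coordinates. Among them, $K$ is independent of $\nu$.

(c) The probability that a decision maker is not of type $\nu$ and has $R$ on the curve $\Gamma_\nu=r([0,\bar\nu])$ is zero. \qed
\end{Assumption}

The model of CMM is a special case. Write $\mathcal{V}_\one,\mathcal{V}_\two$ and $\mathcal{W}_\one,\mathcal{W}_\two$ for their increasing cutoff functions $\mathcal{V}^{1,1}_{2,1},\mathcal{V}^{1,1}_{1,2}$ and $\mathcal{W}^{1,1}_{2,1},\mathcal{W}^{1,1}_{1,2}$. Their three types, with shares $\alpha$, $\beta$, and $1-\alpha-\beta$, have reservation prices
\begin{equation}\label{eq:types}
\big(\mathcal{V}_\one^{-1}(\nu),\mathcal{V}_\two^{-1}(\nu)\big),\qquad
\big(\mathcal{W}_\one^{-1}(\omega),\mathcal{W}_\two^{-1}(\omega)\big),\qquad
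\big(\mathcal{V}_\one^{-1}(\nu),\mathcal{W}_\two^{-1}(\omega)\big),
\end{equation}
where an inverse is set to $\pm\infty$ outside the range of the cutoff. Here $\nu\sim F$ and $\omega\sim G$ have densities, and for the third type they are linked by a continuously differentiable copula $C$. Let $\Gamma_\omega$ be the curve traced by the second type.

Narrow bracketing implies undominated choice, so only part (c) needs checking. Condition (4) of CMM requires $\mathcal{W}_\one>\mathcal{W}_\two$ along $\Gamma_\nu$, and so $\Gamma_\nu\cap\Gamma_\omega$ is empty. For our purposes a countable intersection is enough. For the third type, the conditional distribution function of $G(\omega)$ given $\nu$ is the partial derivative $C_1(F(\nu),\cdot)$, which is continuous. Thus $\omega$ has no conditional atoms. Since $R\in\Gamma_\nu$ determines $\omega$ as a function of $\nu$, this event has probability zero, and so does $R\in\Gamma_\omega$.

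Assumption \ref{as:two} also admits any number of further types, with unknown utility functions and unknown distributions. For instance, a decision maker may use one utility family in both contexts, with two different coefficients.

Consider the probability that the two choices agree,
\[
Q(s,t)=\Prob\big[\cI_{1,1}\text{ or }\cI_{2,2}\text{ chosen}\,\big|\,\mathsf{x}=(s,t)\big].
\]
Call $\cI_{\ell,q}$ even or odd according to the parity of $\ell+q$. Let $b$ be a decision maker's favorite among all four bundles, and let $\bar b$ be the bundle that differs from $b$ in both contexts. Then $b$ dominates all other bundles, and all other bundles dominate $\bar b$. She therefore chooses $b$ if and only if $b\in K$, and $\bar b$ if and only if $K=\{\bar b\}$. The indicator that her choice has the same parity as $b$ is
\[
e_K(b)=\ind\{b\in K\}+\ind\{K=\{\bar b\}\}.
\]
Hence the indicator of an even choice, when her favorite is $\cI_{\ell,q}$, is $y_{\ell q}=e_K(\cI_{\ell,q})$ for $\ell=q$ and $y_{\ell q}=1-e_K(\cI_{\ell,q})$ for $\ell\ne q$. It follows that
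\[
y_{11}-y_{12}-y_{21}+y_{22}=\sum_b e_K(b)-2=|K|+\ind\{|K|=1\}-2=(|K|-2)^+ .
\]
Because ties have probability zero,
\[
Q(s,t)=\E\Big[y_{22}+(y_{12}-y_{22})\ind\{R^\one\le s\}+(y_{21}-y_{22})\ind\{R^\two\le t\}
+(|K|-2)^+\ind\{R^\one\le s,R^\two\le t\}\Big].
\]
Define the measure $\rho(B)=\E[(|K|-2)^+\ind\{R\in B\}]$. Differencing in both prices gives, for $s<s'$ and $t<t'$,
\begin{equation}\label{eq:key}
Q(s',t')-Q(s,t')-Q(s',t)+Q(s,t)=\rho\big((s,s']\times(t,t']\big).
\end{equation}
This identity uses only Assumption \ref{as:two}(a). In particular, $Q$ is supermodular however consideration is related to preferences, which is a testable restriction.

\subsection{Risk Preferences and Type Shares}

Let $\cX$ be the support of $\mathsf{x}$ and $\cX^\circ$ its interior. The function $Q$ is continuous, so the data determine it on $\cX$. Every open subset of $\cX^\circ$ is a countable disjoint union of half-open rectangles with corners in $\cX^\circ$. By \eqref{eq:key}, $\rho$ is therefore identified on all Borel subsets of $\cX^\circ$.

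Suppose that $r(v)\in\cX^\circ$ for $0<v<\bar\nu$. This is the local price variation with which CMM compute their derivatives (see also BM, Assumption 3.4). Let $\lambda_\nu$ be the mean of $(|K|-2)^+$ among decision makers of type $\nu$. Assumptions \ref{as:two}(b) and (c) give
\begin{equation}\label{eq:F}
\rho\big(\{r(u):0<u<v\}\big)=\alpha\lambda_\nu F(v),\qquad 0\le v\le\bar\nu .
\end{equation}
Setting $v=\bar\nu$ identifies $\alpha\lambda_\nu$. If this number is positive, dividing by it identifies $F$.

Next let $K$ be independent of $(T,R)$, with distribution $\cO$, as in Theorem 2 of CMM. Then $\rho=\lambda\mu$, where $\lambda=\E[(|K|-2)^+]$ and $\mu$ is the distribution of $R$. Suppose $R$ is known to lie in a bounded closed rectangle whose four corners belong to $\cX$. For that rectangle the right side of \eqref{eq:key} is $\lambda$. If $\lambda>0$, this identifies $\alpha=\rho(\Gamma_\nu)/\lambda$.

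The same four price pairs identify $\cO$ when consideration sets are Cartesian products. In that case each choice probability is continuous in prices. At each corner almost everyone has the same favorite $b$. Then $\bar b$ is chosen with probability $\cO(\{\bar b\})$, and $a\notin\{b,\bar b\}$ is chosen with probability $\cO(\{a\})+\cO(\{a,\bar b\})$. Running through the corners gives the probabilities of all product sets with one or two elements. The remaining mass is the probability of full consideration.

Finally, suppose that $R\in\cX^\circ$ almost surely and $\lambda>0$. Then $\lambda=\rho(\cX^\circ)$, so $\mu=\rho/\lambda$ is identified. In model \eqref{eq:types} with $\Gamma_\nu\cap\Gamma_\omega$ countable, the three types contribute the restrictions of $\mu$ to $\Gamma_\nu$, to $\Gamma_\omega$, and to the rest of the plane. The masses of these pieces are the type shares. Applying the known cutoffs to each piece of positive mass gives the distribution of $\nu$, of $\omega$, and of $(\nu,\omega)$, respectively. We have proved the following.

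\begin{thm}\label{thm:two}
Suppose Assumption \ref{as:two} holds and $r(v)\in\cX^\circ$ for $0<v<\bar\nu$.
\begin{itemize}
\item[(a)] $\alpha\lambda_\nu$ is identified, and $F$ is identified if $\alpha\lambda_\nu>0$.
\end{itemize}
Suppose also that $K$ is independent of $(T,R)$ and that $\Prob[|K|\ge3]>0$.
\begin{itemize}
\item[(b)] If $\cX$ contains the four corners of a rectangle known to contain $R$, then $\alpha$ is identified. If consideration sets are restricted to Cartesian products, then $\cO$ is identified as well.
\item[(c)] If $R$ is known to lie in $\cX^\circ$ almost surely, then its distribution is identified. In model \eqref{eq:types} with $\Gamma_\nu\cap\Gamma_\omega$ countable, so are $\alpha$, $\beta$, $F$ (if $\beta<1$), $G$ (if $\alpha<1$), and $C$ (if $\alpha+\beta<1$). \qed
\end{itemize}
\end{thm}

With product sets, $\lambda_\nu$ is twice the probability of full consideration. Part (a) thus contains both theorems of CMM, whose arguments for $F$ also need the scale factor to be positive. Unlike those theorems, it can be informative when nobody considers every bundle.

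The hypotheses of CMM alone do not identify $\alpha$. The following example rests on the confounding of extreme tastes with inattention noted by \citet{Allen}. Let $\cX=[2,5]^2$, $\mathcal{V}_\one(x)=\mathcal{V}_\two(x)=x-3$, $\mathcal{W}_\one(x)=x$, and $\mathcal{W}_\two(x)=x-1$, so that condition (4) of CMM holds. Take $\beta=0$, $F$ uniform on $[0,1]$, and the independence copula. Let $G$ have a continuous positive density on $[0,5]$ that is symmetric about $5/2$ and equals $\theta/3$ on $[1,4]$. Consideration is full with probability $o$. Otherwise it is $\{1,2\}\times\{1\}$ or $\{1,2\}\times\{2\}$, with equal probability.

On $\cX$ this population acts as three groups. A share $\alpha o$ is fully attentive with $R=r(\nu)$. A share $(1-\alpha)o\theta$ is fully attentive with $R$ uniform on $[3,4]\times[2,5]$. The rest have $R^\one$ uniform on $[3,4]$ and, independently, a fixed choice in context $\two$ that is equally likely to be 1 or 2. Hence $(\alpha,o,\theta)=(\frac14,1,\frac16)$ and $(\frac12,\frac12,\frac12)$ generate the same data.

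\section{Sharp Identification with Many Contexts}\label{sec:many}

The parity argument is specific to four bundles. To go further we assume quasilinearity: a premium lowers the certainty equivalent of a contract one for one. Both utility families estimated by BM, constant absolute risk aversion and the dual theory, have this property.

\subsection{Model}

Allow finitely many contexts and alternatives, and fix a baseline alternative in each context. Let $d$ be the total number of other alternatives. A bundle is a vector $a\in\{0,1\}^d$ recording which of these it includes. Let $A\subseteq\{0,1\}^d$, with $|A|\ge2$, be the set of bundles on offer. Let $p\in\R^d$ collect the premiums, and $R\in\R^d$ the decision maker's willingness to pay, both relative to the baselines. Under narrow bracketing she maximizes $a\cdot(R-p)$ over a nonempty set $K\subseteq A$.

\begin{Assumption}\label{as:many}
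$R\sim\mu$, $K\sim\cO$, and $p$ are mutually independent. The vector $p$ has a density that is positive on an open set $\cP$, and $\mu$ has compact support contained in $\cP$. \qed
\end{Assumption}

Both $\mu$ and $\cO$ are otherwise unrestricted, and $\cP$ may be bounded and disconnected. With two alternatives per context, $p$ is a rescaling of the base prices. With more, the assumption asks for separate price variation for each alternative.

For almost every $p$, ties have probability zero and $b$ is chosen with probability
\begin{equation}\label{eq:conv}
(k_b*\mu)(p),\qquad\text{where}\quad
k_b(z)=\sum_{K\ni b}\cO(K)\,\ind\big\{(a-b)\cdot z>0\text{ for all }a\in K\setminus\{b\}\big\}.
\end{equation}
Both factors of this convolution are unknown, and it is observed only at the prices in the data. Let $L(K)=\spn\{a-a':a,a'\in K\}$. For a subspace $L$, write $\pi_L$ for the orthogonal projection on $L$, and $\pi_L\mu$ for the distribution of $\pi_LR$.

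A \emph{simplicial cone} is the set of nonnegative combinations of a basis, whose elements are its generators. The indicator of a polyhedral cone is almost everywhere a finite sum of indicators of simplicial cones: cut it along the coordinate hyperplanes and triangulate the pieces. We write $\partial_v$ for the distributional derivative in direction $v$, and $\Delta_v\phi=\phi-\phi(\cdot-v)$.

\subsection{The Identified Set}

Let $(\mu',\cO')$ satisfy Assumption \ref{as:many} and generate the same data as $(\mu,\cO)$. Define $k_b'$ from $\cO'$ as in \eqref{eq:conv}, and let $Z\subset\cP$ be the union of the supports of $\mu$ and $\mu'$. We find what the two pairs must have in common in four steps.

\paragraph{Step 1: Demand agrees at almost all prices in $\R^d$.}
Fix $b$ and put $\Phi=k_b*\mu-k_b'*\mu'$, which vanishes almost everywhere on $\cP$. Write $k_b$ and $k_b'$ as linear combinations of indicators of simplicial cones. Let $V$ be the finite set of all their generators, and for $B\subseteq V$ let $D_B=\prod_{v\in V\setminus B}\partial_v$.

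In the coordinates given by its generators, the indicator of a simplicial cone is a product of unit step functions. Differentiating along a generator turns the corresponding factor into a point mass at zero, and further differentiation does not enlarge the support. So $D_B$ maps each of these indicators to a distribution supported in $\spn B$. Consequently $D_B\Phi$ is supported in $Z+\spn B$.

We show by induction on $|B|$ that $D_B\Phi=0$. Suppose this holds for all proper subsets of $B$, which is vacuous if $B$ is empty. For $v\in B$ we have $\partial_vD_B\Phi=D_{B\setminus\{v\}}\Phi=0$. Thus $D_B\Phi$ is invariant under translation by $\spn B$. It vanishes on $\cP$, and hence on the open set $\cP+\spn B$. That set contains its support, so $D_B\Phi=0$. Taking $B=V$ gives $\Phi=0$ almost everywhere on $\R^d$.

\paragraph{Step 2: Consideration.}
Call $z$ generic if the numbers $a\cdot z$, $a\in A$, are distinct. For generic $z$ and large $\tau$, compactness of $Z$ implies that $\Phi=k_b(z)-k'_b(z)$ on a neighborhood of $\tau z$. By Step 1, $k_b(z)=k_b'(z)$. For generic $z$ we also have
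\begin{align*}
k_b(z)&=\Prob\big[K\subseteq\{a:a\cdot z\ge b\cdot z\}\big]-\Prob\big[K\subseteq\{a:a\cdot z>b\cdot z\}\big],\\
\Prob\big[K\subseteq\{a:a\cdot z\ge c\}\big]&=\sum_{b\in A:\,b\cdot z\ge c}k_b(z).
\end{align*}
Any affine half-space can be perturbed to have a generic normal without changing its intersection with $A$. Therefore $k_b=k_b'$ at all generic points, for all $b$, if and only if
\begin{equation}\label{eq:O}
\sum_{K\subseteq H}\cO'(K)=\sum_{K\subseteq H}\cO(K)\qquad\text{for every affine half-space }H.
\end{equation}

\paragraph{Step 3: Different consideration sets do not cancel.}
We will deconvolve after differencing $k_b$. Differences have both signs, so we must show that something survives. The argument below is an elementary counterpart of the iterated residues used for hyperplane arrangements \citep[see][]{BV}.

\emph{Claim. Let $L$ be a Euclidean space of dimension $n\ge1$. Let $Y_1,\dots,Y_m$ be finite sets, each spanning $L$, and suppose some linear functional is positive on their union. For weights $o_i>0$, put}
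\[
\kappa=\sum_{i=1}^m o_i\phi_i,\qquad \phi_i(z)=\ind\{y\cdot z>0\text{ for all }y\in Y_i\}.
\]
\emph{If $\Delta$ is a finite product of operators $\Delta_v$ with $v\in L\setminus\{0\}$, then $\Delta\kappa$ is nonzero on a nonempty open set.}

We first construct a basis $u_1,\dots,u_n$ of $L$ and nonempty index sets $\{1,\dots,m\}=M_0\supseteq\dots\supseteq M_n$. With $E_k=\spn\{u_1,\dots,u_k\}$, $E_0=\{0\}$, and $Y_{ik}=Y_i\cap(E_k\setminus E_{k-1})$, they will satisfy
\begin{equation}\label{eq:flag}
M_k=\{i\in M_{k-1}:Y_{ik}\ne\emptyset\},\qquad
Y_{ik}\subseteq E_{k-1}+(0,\infty)u_k\quad\text{for }i\in M_{k-1}.
\end{equation}
At stage $k$, consider the images in $L/E_{k-1}$ of the vectors in $\bigcup_{i\in M_{k-1}}Y_i\setminus E_{k-1}$. There is at least one, because each $Y_i$ spans $L$. Assume that some linear functional is positive on these images, as is true for $k=1$. They then generate a pointed polyhedral cone. Let $u_k$ be one of the vectors whose image lies on an extreme ray of this cone, and define $M_k$ by \eqref{eq:flag}. The set $M_k$ is nonempty, and positivity of the functional gives the inclusion in \eqref{eq:flag}. Faces of polyhedral cones are exposed, so some linear functional vanishes on the chosen ray and is positive on the rest of the cone. It induces a functional on $L/E_k$ with the property needed at stage $k+1$.

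Let $e_1,\dots,e_n$ be the dual basis. For $\sigma\in\{-1,1\}^n$ put $z(\sigma,\epsilon)=\sum_k\sigma_k\epsilon^{n+1-k}e_k$. If $y\in E_k\setminus E_{k-1}$, then $y\cdot e_k\ne0$ and $y\cdot e_j=0$ for $j>k$. Hence $y\cdot z(\sigma,\epsilon)$ has the sign of $\sigma_k\,y\cdot e_k$ for small $\epsilon>0$. For a linear combination $\phi$ of indicators of polyhedra, define
\[
\cJ\phi(x)=\lim_{\epsilon\downarrow0}\sum_{\sigma}\sigma_1\cdots\sigma_n\,\phi\big(x+z(\sigma,\epsilon)\big).
\]
If $y\cdot x<0$ for some $y\in Y_i$, then $\cJ\phi_i(x)=0$. Otherwise
\[
\cJ\phi_i(x)=\prod_{k=1}^n\ \sum_{\sigma_k=\pm1}\sigma_k\,\ind\big\{\sigma_k\,y\cdot e_k>0\text{ for all }y\in Y_{ik}\cap x^\perp\big\}.
\]
The $k$th factor is zero when $Y_{ik}\cap x^\perp$ is empty. If none of these $n$ sets is empty, then $x$ is orthogonal to a basis, so $x=0$, and $i\in M_n$. Conversely, if $x=0$ and $i\in M_n$, every factor equals one by \eqref{eq:flag}. Thus $\cJ\kappa=c\ind_{\{0\}}$ with $c=\sum_{i\in M_n}o_i>0$.

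The operator $\cJ$ is linear and commutes with translations, so $\cJ\Delta\kappa=c\Delta\ind_{\{0\}}$. This function is not identically zero, because a nonzero function with finite support cannot be periodic. Hence $\Delta\kappa(x+z(\sigma,\epsilon))\ne0$ for some $x$, some $\sigma$, and arbitrarily small $\epsilon$. Now $\Delta\kappa$ is locally constant outside finitely many affine hyperplanes, and $x+z(\sigma,\epsilon)$ avoids them for small $\epsilon$. This proves the claim.

\paragraph{Step 4: Preferences.}
By Steps 1 and 2, $\eta=\mu-\mu'$ satisfies $k_b*\eta=0$ almost everywhere, for every $b$. Let $L$ be maximal under inclusion among the subspaces $L(K)$ with $\cO(K)>0$. We show that $\pi_L\eta=0$. This is trivial if $L=\{0\}$, so suppose otherwise. Pick $K_0$ with $\cO(K_0)>0$ and $L(K_0)=L$, and pick $b\in K_0$.

Consider a set $K\ni b$ with $\cO(K)>0$ and $L(K)\ne L$. By maximality $L\not\subseteq L(K)$, so there is $v_K\in L(K)^\perp$ with $\pi_Lv_K\ne0$. The operator $\Delta_{v_K}$ annihilates the term of $K$ in \eqref{eq:conv}.

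The terms with $\cO(K)>0$ and $L(K)=L$ add up to $\kappa\circ\pi_L$, where $\kappa$ is as in the claim with the sets $\{a-b:a\in K\setminus\{b\}\}$. Each of these sets spans $L$. The required functional exists because $\sum_j(1-2b_j)(a_j-b_j)$ is the number of coordinates in which $a$ and $b$ differ.

Decompose $\kappa$ into simplicial cones in $L$. To the equation $k_b*\eta=0$ apply all the operators $\Delta_{v_K}$, and also $\Delta_v$ for every generator $v$ of these cones. Since $\Delta_v(\kappa\circ\pi_L)=(\Delta_{\pi_Lv}\kappa)\circ\pi_L$, the result is
\[
(\Delta\kappa)*(\pi_L\eta)=0\quad\text{almost everywhere on }L,
\]
where $\Delta$ is a product of differences along nonzero vectors of $L$. Differencing the indicator of a simplicial cone along all its generators gives, almost everywhere, the indicator of a parallelepiped. So $\Delta\kappa$ is bounded and vanishes almost everywhere outside a bounded set. By Step 3 it is not almost everywhere zero. Its Fourier transform is therefore a nonzero real-analytic function, and is nonzero on a dense set. The Fourier transform of $\pi_L\eta$ is continuous and vanishes on that set, so $\pi_L\eta=0$.

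Every $L(K)$ with $\cO(K)>0$ is contained in a maximal subspace. Hence
\begin{equation}\label{eq:mu}
\pi_{L(K)}\mu'=\pi_{L(K)}\mu\qquad\text{for every $K$ with }\cO(K)>0.
\end{equation}

Conversely, suppose \eqref{eq:O} and \eqref{eq:mu} hold. The first gives $k_b'*\mu'=k_b*\mu'$ almost everywhere. The second gives $k_b*\mu'=k_b*\mu$, because the term of $K$ in \eqref{eq:conv} depends on $z$ only through $\pi_{L(K)}z$. This completes the proof of our main result.

\begin{thm}\label{thm:sharp}
Under Assumption \ref{as:many}, the sharp identified set for $(\mu,\cO)$ consists of all pairs of probability distributions $(\mu',\cO')$, with $\mu'$ compactly supported in $\cP$, that satisfy \eqref{eq:O} and \eqref{eq:mu}. \qed
\end{thm}

The identified set is a Cartesian product. An analyst who was told the true $\cO$ would therefore learn nothing more about preferences. Also, the probability that a given bundle is considered is always identified, since a hyperplane separates that bundle from the others.

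\subsection{The Prevalence of Context Dependence}

If some $K$ with $\cO(K)>0$ has $L(K)=\R^d$, then \eqref{eq:mu} identifies $\mu$. Suppose there is no such $K$, and that $\mu$ dominates a positive multiple of Lebesgue measure on a ball. We use the usual construction of a function with vanishing projections from tomography \citep[see][]{Natterer}. Take a nonzero smooth function with compact support inside the ball. For each $K$ with $\cO(K)>0$, difference it along a short nonzero vector in $L(K)^\perp$. The result is the bounded density of a nonzero signed measure $\eta$, supported in the ball, with $\pi_{L(K)}\eta=0$ for all these $K$. For small $\epsilon$, $\mu+\epsilon\eta$ is a probability measure satisfying \eqref{eq:mu}, so $\mu$ is not identified.

Much less is needed to measure context dependence. Let there be $d\ge2$ binary contexts, and restrict the model to distributions
\begin{equation}\label{eq:split}
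\mu=\mu_0+\mu_1,
\end{equation}
where $\mu_0$ is carried by a known finite union $\Gamma$ of compact $C^1$ curves and $\mu_1$ is absolutely continuous. The curves describe context-independent types with a scalar risk coefficient, and $\mu_1$ describes the context-dependent decision makers. The share of the former is $\mu(\Gamma)$.

No three points of $\{0,1\}^d$ are collinear. If $|K|\ge3$, then $L=L(K)$ has dimension at least two, and $\pi_L\Gamma$ is Lebesgue null in $L$. Since $\pi_L\mu_1$ is absolutely continuous, $\mu(\Gamma)=(\pi_L\mu)(\pi_L\Gamma)$. By \eqref{eq:mu}, this is identified if $\cO(K)>0$.

Suppose instead that $|K|\le2$ almost surely. Call a point of $\Gamma$ \emph{regular} if two conditions hold: one of the curves has a tangent vector there that is orthogonal to no nonzero difference $y=a-a'$ of bundles, and $\mu_1$ has a density bounded away from zero on a ball around the point. Given a regular point, let $\zeta$ be normalized arc length on a short piece of that curve through it. For each $y$, let $U_y$ be the uniform distribution on a small ball about the origin in the hyperplane $y^\perp$. Let $\eta$ be the convolution of $\zeta$ with all the measures $\delta_0-U_y$.

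The projection of $\eta$ on each line $\R y$ is zero. Moreover, $\zeta*U_y$ has a bounded density, because the arc is transversal to $y^\perp$. Expanding the convolution shows that $\eta-\zeta$ has a bounded density, supported in the ball if the arc and the supports of the $U_y$ are small. For small $\epsilon>0$, $\mu+\epsilon\eta$ is thus a probability measure of the form \eqref{eq:split}. It satisfies \eqref{eq:mu} and gives $\Gamma$ mass $\mu(\Gamma)+\epsilon$. We record both conclusions.

\begin{cor}\label{cor}
Suppose Assumption \ref{as:many} holds.
\begin{itemize}
\item[(a)] $\mu$ is identified if $\Prob[L(K)=\R^d]>0$. This condition is also necessary when $\mu$ dominates a positive multiple of Lebesgue measure on a ball.
\item[(b)] In model \eqref{eq:split}, the share of context-independent decision makers is identified if $\Prob[|K|\ge3]>0$. This condition is also necessary when $\Gamma$ has a regular point. \qed
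\end{itemize}
\end{cor}

With $d$ binary contexts, a single consideration set containing $d+1$ of the $2^d$ bundles can therefore reveal the whole joint distribution of preferences. For $d=2$, $L(K)=\R^2$ if and only if $|K|\ge3$. So the condition $\Prob[|K|\ge3]>0$ cannot be dropped from Theorem \ref{thm:two}(c).

\section{Many Alternatives with Proportional Pricing}\label{sec:menu}

We return to two contexts and allow any finite number of alternatives in each. As in BM, alternative $\ell$ in context $j$ costs $\mathsf{g}^j_\ell\mathsf{x}^j+\delta^j$, where the known factors $\mathsf{g}^j_\ell$ increase strictly with $\ell$. Only the two base prices vary, so Assumption \ref{as:many} fails. Under quasilinearity, bundle $b=\cI_{\ell,q}$ has value $w_b-\mathsf{g}_b\cdot\mathsf{x}$, where $\mathsf{g}_b=(\mathsf{g}^\one_\ell,\mathsf{g}^\two_q)$ and the vector $w$ is specific to the decision maker. She maximizes this value over $K$. Type $\nu$ has $w=w(\nu)$ for a known $C^1$ function $w(\cdot)$.

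Three bundles with noncollinear $\mathsf{g}_b$ have equal values at exactly one point of $\R^2$, which we call their \emph{tie price}. Let $\mathcal{T}_\nu$ be the set of all tie prices of $w(v)$ for $v\in[0,\bar\nu]$. It is a known finite union of curves. Let $\cB=\{\cI_{\ell,q}:\ell,q\le2\}$, and let $r$ and $\Gamma_\nu$ be as in Assumption \ref{as:two}.

\begin{Assumption}\label{as:menu}
(a) $(T,w,K)$ is independent of $\mathsf{x}$, which has a density that is positive on an open set $\cP\supseteq\Gamma_\nu$. Type $\nu$ has share $\alpha$, and within it $K$ is independent of $\nu\sim F$.

(b) At prices $r(v)$, a decision maker with $w=w(v)$ is indifferent among the bundles in $\cB$ and strictly prefers them to all others.

(c) Almost surely, a decision maker not of type $\nu$ has no tie price in $\mathcal{T}_\nu$. Almost surely, for a decision maker of type $\nu$, only triples contained in $\cB$ have their tie price on $\Gamma_\nu$. \qed
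\end{Assumption}

Part (b) is the ordering of cutoffs in Assumption 3.2 of BM. Part (c) is an analogue of their Assumption 3.3 and rules out coincidences between tie prices. Its first requirement holds for any group whose tie prices have densities, since $\mathcal{T}_\nu$ is Lebesgue null.

We replace $Q$ by the second moments of the chosen factors. (For other uses of higher moments of demand, see \citealp{MM}.) Let $u(x)=\max_{b\in K}(w_b-\mathsf{g}_b\cdot x)$ for $x\in\R^2$. At almost every $x$, the chosen bundle has $\mathsf{g}_b=-\nabla u(x)$. The functions $m_{jk}=\E[\partial_ju\,\partial_ku]$, $j,k\in\{1,2\}$, are therefore identified almost everywhere on $\cP$.

The Monge--Amp\`ere measure of a convex function $u$ on $\R^2$ is $\mathcal{M}_u(B)=\area\big(\bigcup_{x\in B}\partial u(x)\big)$, where $\partial u$ is the subdifferential. We use two standard facts \citep[Chapter 2]{Figalli}. If $u$ is $C^2$, then $\mathcal{M}_u$ has density $\det\nabla^2u$. If convex functions $u_n$ converge locally uniformly to $u$, then $\int\psi\,d\mathcal{M}_{u_n}\to\int\psi\,d\mathcal{M}_u$ for every continuous $\psi$ with compact support.

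For smooth $u$, direct differentiation gives the known ``very weak'' form of the Hessian determinant \citep[see][]{LP}:
\[
\det\nabla^2u=\partial_1\partial_2(\partial_1u\,\partial_2u)
-\tfrac12\partial_2^2\big[(\partial_1u)^2\big]-\tfrac12\partial_1^2\big[(\partial_2u)^2\big].
\]
Apply this to mollifications of our $u$ and integrate by parts against a smooth $\psi$ with compact support in $\cP$. The mollified gradients are bounded and converge almost everywhere, so we may pass to the limit. Taking expectations, with $\bar\rho=\E[\mathcal{M}_u]$, we get
\[
\int\psi\,d\bar\rho=\int\Big(m_{12}\,\partial_1\partial_2\psi-\tfrac12m_{11}\,\partial_2^2\psi-\tfrac12m_{22}\,\partial_1^2\psi\Big)dx .
\]
Thus $\bar\rho$ is identified on $\cP$.

Now $-\partial u(x)$ is the convex hull of the $\mathsf{g}_b$ over the bundles that are optimal in $K$ at $x$. There are finitely many such hulls, and those of positive area occur only at tie prices. So $\mathcal{M}_u$ is carried by the tie prices, and its mass at $x$ is $\area\partial u(x)$. Its total mass is $h(K)=\area\conv\{\mathsf{g}_b:b\in K\}$. Indeed, for any $y$ in this hull the convex piecewise affine function $u(x)+y\cdot x$ is bounded below, so it has a minimizer $x$, at which $-y\in\partial u(x)$.

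By Assumption \ref{as:menu}(c), mass on $\Gamma_\nu$ comes only from decision makers of type $\nu$ for whom a triple in $\cB$ is optimal. By part (b), the tie price of such a triple is $r(\nu)$, and the optimal set there is $K\cap\cB$ whenever this is nonempty. The four points $\mathsf{g}_b$, $b\in\cB$, are the corners of a rectangle of known area $c>0$, and any three of them span half of it. Let $\bar\lambda_\nu$ be the mean of $(|K\cap\cB|-2)^+$ within type $\nu$. We obtain the analogue of \eqref{eq:F}:
\[
\bar\rho\big(r([0,v])\big)=\tfrac{c}{2}\,\alpha\bar\lambda_\nu F(v).
\]
Finally, type $\nu$ places all its mass on $\mathcal{T}_\nu$, and the other types place none there. If $K$ is independent of $T$, then $\bar\rho(\mathcal{T}_\nu)=\alpha\E[h(K)]$ and $\bar\rho(\R^2)=\E[h(K)]$. This yields our last result.

\begin{thm}\label{thm:menu}
Suppose Assumption \ref{as:menu} holds.
\begin{itemize}
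\item[(a)] $\alpha\bar\lambda_\nu$ is identified, and $F$ is identified if $\alpha\bar\lambda_\nu>0$.
\item[(b)] If also $K$ is independent of $T$, $\E[h(K)]>0$, and $\bar\rho$ is known to be carried by $\cP$, then $\alpha=\bar\rho(\mathcal{T}_\nu\cap\cP)/\bar\rho(\cP)$ is identified. \qed
\end{itemize}
\end{thm}

Part (a) complements Theorem 3.1 of BM, which does not need quasilinearity but excludes context-dependent preferences. Part (b) requires prices to reach every tie among three optimal bundles with noncollinear factors, and this can be demanding for large menus.

\section{Conclusion}\label{sec:end}

CMM showed that context-dependent decision makers need not prevent identification of the preferences of the others. We have shown that this remains true for arbitrary consideration sets. With more price variation, the share and the preferences of the context-dependent group are identified too, and Theorem \ref{thm:sharp} describes exactly what can be learned in the quasilinear model. Two questions remain open. We do not know whether quasilinearity can be dropped beyond four bundles, or whether the joint distribution of context-dependent preferences is identified under the proportional pricing of Section \ref{sec:menu}.

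\end{document}
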